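# A Poisson Law and Calibrated Error Estimates for Spectral Sparsification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling on the order of $n\log n$ edges gives a spectral approximation to any graph on $n$ vertices, but concentration inequalities determine the resulting error only up to a constant factor. We describe its limiting law. For every connected weighted graph, once the number $N$ of sampled edges exceeds $n\log n$ by a diverging factor, the number of directions distorted beyond a high threshold is asymptotically Poisson. Building on this, we give a resampling algorithm that sees only the sampled edges and returns an upper bound on the spectral error. Its coverage is asymptotically exact when $N\ge n\log n\,(\log\log n)^7$. Both results allow any sampling probabilities that are at least a constant multiple of the effective-resistance probabilities.

## 1 INTRODUCTION

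A sparsified graph is usually judged by its *spectral error*, the largest relative distortion of the Laplacian quadratic form. This one number controls all cut values, Laplacian eigenvalues and effective resistances. Spielman and Srivastava (2011) showed that $N$ edges sampled by effective resistance give spectral error $O(\sqrt{n\log n/N})$.

A user holding one sparsifier needs more than an order of magnitude. Wang and Lopes (2025) proposed estimating the quantiles of sparsification error from the sampled edges. They proved the validity of bootstrap methods for lists of cut queries and for the Frobenius norm, both under edge-weight sampling, and examined spectral quantities experimentally. This leaves open whether the spectral error can be calibrated at the sample sizes that motivate sparsification.

Two obstacles arise. The error is the norm of a random matrix with isotropic mean before centering, almost as many dimensions as summands, and an arbitrary graph behind it. In addition, its relative fluctuations turn out to be of order $1/\log n$, so even an estimate that is right to first order may have the wrong coverage.

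This paper makes two contributions. **(1)** We prove a Poisson law for the extreme distortions of every graph, under the sole size condition $N/(n\log n)\to\infty$. **(2)** We construct an empirical error bound with asymptotically exact coverage, at a sample size within a power of $\log\log n$ of what independent sampling needs to produce a sparsifier at all.

**Preliminaries.** Let $G=(V,E,w)$ be connected, with $n$ vertices and positive weights. Its Laplacian is $L=\sum_e w(e)\Delta_e$, where $x^\top\Delta_{\{i,j\}}x=(x_i-x_j)^2$. Given probabilities $p(e)>0$, put $Q(e)=w(e)\Delta_e/p(e)$. With $Q_1,\dots,Q_N$ obtained from i.i.d. edges of law $p$, the sparsified Laplacian is $\hat L=\frac1N\sum_iQ_i$.

The *distortions* of $\hat L$ relative to $L$ are the $n-1$ eigenvalues $\gamma_i$ of $L^{+/2}(\hat L-L)L^{+/2}$ on the orthogonal complement of the constants. The spectral error is
$$\psi(\hat L,L)=\max_i|\gamma_i|=\min\{\gamma:(1-\gamma)L\preceq\hat L\preceq(1+\gamma)L\}.$$

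**Problem setting.** As in Wang and Lopes (2025), only $Q_1,\dots,Q_N$ are available. For a given $\alpha\in(0,1)$, we seek an estimate $\hat q_{1-\alpha}$ of the $(1-\alpha)$-quantile of $\psi(\hat L,L)$ that covers the error with probability tending to $1-\alpha$.

**Related work and novelty.** Bootstrap guarantees for the operator norm of a sample covariance matrix typically require eigenvalue decay (Lopes et al., 2023) or a sample polynomially larger than the dimension (Han et al., 2018). Neither holds here, and the bootstrap can fail for high-dimensional spectra (El Karoui and Purdom, 2019). The comparison theorems of Brailovskaya and van Handel (2024) and Tropp (2026) apply to our model, but their remainders contain a weak-variance term as large as $\psi$ itself.

Poisson statistics are known for the Anderson model (Minami, 1996), at the edge of sparse Erdős–Rényi graphs (Alt et al., 2023), and for Laplacians with Gaussian entries (Campbell et al., 2022). Those proofs use a specific geometry. We borrow Minami's rank-one interlacing, spectral averaging (Simon, 1998), and Chen's (1975) size-bias characterization of the Poisson law. The main new step makes these tools usable without spatial structure or independent site potentials. Lemma B.4 is a Fock-space estimate of the kind developed by Bandeira et al. (2026), and Lemma B.6 follows the semigroup approach to superconcentration (Chatterjee, 2014).

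Our algorithm extrapolates in a noise level, as in SIMEX (Cook and Stefanski, 1994) and the higher-order jackknife (Jiao and Han, 2020). Here the order of extrapolation grows with $n$.

**Notation and terminology.** We write $L^{+/2}$ for the square root of the pseudoinverse of $L$, and
$$\ell=\log n,\qquad \epsilon=\sqrt{n\ell/N},\qquad \sigma=\epsilon/\ell.$$
The error has size $\epsilon$ and fluctuates on the scale $\sigma$. Let $m(t)$ be the expected number of distortions with $|\gamma_i|>\sigma t$ when the number of summands in $\hat L$ is Poisson$(N)$ and the factor $1/N$ is retained.

## 2 METHODS

### 2.1 Estimating the number of exceedances

Theorem 1 below shows that $\mathbf P(\psi\le\sigma t)\approx e^{-m(t)}$, so it suffices to estimate $m$.

A heuristic calculation, not used in the proofs, indicates why plain resampling is not enough. On a tree, each distortion is determined by a count with mean about $N/n$. If a tail of this count has Chernoff exponent $(N/n)u$, the corresponding bootstrap tail has exponent $(N/n)(e^u-1)$. At the relevant level $(N/n)u\approx-\ell$, the exponents differ by about $n\ell^2/(2N)$. This diverges when $N$ is close to $n\ell$.

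We remove the bias by increasing it deliberately. The algorithm resamples about $N$ edges from only $N/s$ of the observed edges, for several values $s\ge2$. It then extrapolates to $s=0$, which corresponds to sampling from $G$.

Set $\omega=(\log\ell)^{1/20}$, $k=\lceil\omega^3\ell\log^2\ell\rceil$ and $\bar s=\omega^7\log^4\ell$. The nodes and weights are
$$s_j=\frac{\bar s+2}2+\frac{\bar s-2}2\cos\frac{j\pi}k,\qquad \beta_j=\prod_{i\ne j}\frac{s_i}{s_i-s_j},\qquad 0\le j\le k.$$
Exceedances are counted through a smooth filter, built as in Ingham (1934). Let $\rho$ be the probability density proportional to
$$\prod_{j=1}^{\lceil\ell^2\rceil}\Big(\frac{\sin(\omega u/j)}{\omega u/j}\Big)^2,$$
and put $\phi_t(x)=\int 1\{|x-u|>t\}\rho(u)\,du$. Thresholds range over the grid $\mathcal G=\ell^{-1}\mathbb Z\cap[0,\omega\ell]$.

---

**Algorithm 1** (Quantile estimate for the spectral error)

**Input:** An integer $B\ge1$, a level $\alpha$, and $Q_1,\dots,Q_N$.

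**for** $j=0,\dots,k$ **in parallel do:**

- Draw $N_j\sim\text{Poisson}(N/s_j)$, capped at $N$, and set $L_j=\frac{s_j}N\sum_{i\le N_j}Q_i$.
- Repeat $B$ times: draw i.i.d. $W_i\sim\text{Poisson}(s_j)$, and find the distortions $\gamma_i^*$ of $\frac1N\sum_{i\le N_j}W_iQ_i$ relative to $L_j$.
- For $t\in\mathcal G$, let $\hat m_j(t)$ be the average of $\sum_i\phi_t(\gamma_i^*/\sigma)$ over the repetitions. (If the graph of $L_j$ is disconnected, put $\hat m_j(t)=0$.)

**end for**

Compute $\hat m(t)=\sum_j\beta_j\hat m_j(t)$.

**Output:** $\hat q_{1-\alpha}=\sigma\max\{t\in\mathcal G:\hat m(t)\ge-\log(1-\alpha)\}$, with $\max\emptyset=0$.

---

### 2.2 Computational cost

The algorithm never returns to $G$. Its main cost is $(k+1)B$ generalized eigenvalue problems for graphs with at most $N$ edges, which can be solved in parallel. The tuning parameters were chosen for the proof and have not been optimized.

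## 3 THEORETICAL RESULTS

**Setting for theoretical results.** The graph, the probabilities, $N$ and $B$ may all depend on $n$. We assume that for some fixed $\kappa\ge1$,
$$p(e)\ \ge\ \frac{w(e)\operatorname{tr}(L^+\Delta_e)}{\kappa n}\qquad\text{for all }e\in E.\tag{1}$$
This covers exact and constant-factor approximate effective-resistance sampling on every graph. Algorithm 1 does not need to know $\kappa$.

**Theorem 1.** *Suppose that (1) holds and $N/(n\log n)\to\infty$. Then the following hold as $n\to\infty$.*

*(a) The law of the spectral error satisfies*
$$\sup_{t\ge0}\Big|\mathbf P\big(\psi(\hat L,L)\le\sigma t\big)-e^{-m(t)}\Big|\to0.$$

*(b) For every $m_0\in(0,\infty)$ there is a sequence $t_n$ with $m(t_n)\to m_0$. For any such sequence, the number of distortions with $|\gamma_i|>\sigma t_n$ converges in law to Poisson$(m_0)$. Moreover, $t_n\asymp\log n$ and $\psi(\hat L,L)/\sigma-t_n$ is tight.*

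*(c) For every $\delta_n\to0$, we have $\sup_t\mathbf P(|\psi(\hat L,L)/\sigma-t|\le\delta_n)\to0$.*

**Remarks.** Extreme distortions therefore occur one at a time, whatever symmetries or bottlenecks the graph has. Parts (b) and (c) identify $\sigma$ as the exact scale of fluctuation. The condition on $N$ cannot be weakened. On a tree with effective-resistance sampling, $\psi/\sigma$ lies in two lattices with spacing of order $\epsilon$, so tightness and (c) together force $\epsilon\to0$.

**Theorem 2.** *Suppose that (1) holds, that $n\log n\,(\log\log n)^7\le N\le n^2$, and that $B\ge n^\delta$ for some fixed $\delta>0$. Let $F_n$ be the distribution function of $\psi(\hat L,L)$. For every fixed $\alpha\in(0,1)$, the output of Algorithm 1 satisfies $F_n(\hat q_{1-\alpha})\to1-\alpha$ in probability, and*
$$\mathbf P\big(\psi(\hat L,L)\le\hat q_{1-\alpha}\big)\to1-\alpha.$$

**Remarks.** A tree needs order $n\log n$ samples before the sampled graph is connected. Calibration thus costs at most a factor $(\log\log n)^7$ more samples than sparsification. The upper bound on $N$ excludes only samples larger than the graph.

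## 4 CONCLUSION

For every graph, the law of the spectral sparsification error is asymptotically determined by one function, the expected number of exceedances. That function can be recovered from the sampled edges at nearly the smallest useful sample size. We have not determined whether the factor $(\log\log n)^7$ in Theorem 2 can be removed. The guarantees are asymptotic, and finite-sample performance remains to be studied.

# Supplementary material

Appendix A sets up the notation. Appendices B and C prove Theorems 1 and 2, and Appendix D states the standard results that they use.

## A Notation and conventions in proofs

Statements are made for all large $n$. Constants $c,C>0$ do not depend on $n$, but may depend on $\kappa$ and on functions and parameters already fixed. Matrices act on the orthogonal complement of the constants. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$.

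Write $A_e=(N\sigma)^{-1}L^{+/2}Q(e)L^{+/2}=b_ea_ea_e^\top$ with $|a_e|=1$. The subscript $e$ is dropped inside integrals. Let $\Pi$ be a Poisson process on $E$ with intensity $\mu=Np$, and define
$$X=\int A\,d(\Pi-\mu),\qquad d\pi=\ell^{-1}b^2\,d\mu.$$
Then $\epsilon\to0$, and (1) gives
$$|b|\le\kappa\epsilon,\qquad\int|b|\,aa^\top d\mu=\frac\ell\epsilon I,\qquad\int aa^\top d\pi\preceq\kappa I.\tag{2}$$
These relations survive the substitution $b\to-b$. Hence arguments for the upper edge of $X$ also apply to $-X$.

Put $S_t=\operatorname{tr}1\{|X|>t\}$, so that $m(t)=\mathbf ES_t$, and put $m_+(t)=\mathbf E\operatorname{tr}1\{X>t\}$. By Lemma D.3, there is a constant $C_0\ge1$ such that
$$\mathbf P(\|X\|>C_0\ell/2)\le n^{-20},\qquad(\mathbf E\|X\|^q)^{1/q}\le C(\sqrt{q\ell}+q\epsilon)\quad(q\ge\ell).\tag{3}$$

Given a unit vector $a$, let $X_r=X+raa^\top$, let $\partial$ denote differentiation in the direction $aa^\top$, and let $\nu$ be the spectral measure of $X$ at $a$. For monotone $f$ with $0\le f(\lambda)\le1+|\lambda|$,
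$$\int\mathbf E\sup_{0\le s\le1}a^\top f(X+sA)a\,d\pi\le2\kappa\,\mathbf E\operatorname{tr}f(X)+n^{-5}.\tag{4}$$
Indeed, by Lemma D.2(a), the supremum is either always attained at $s=0$ or always at $s=1$. The first case follows from (2). In the second, use $d\pi\le\kappa\epsilon\ell^{-1}|b|\,d\mu$ and Mecke's formula to obtain the bound $\kappa\mathbf E[(1+\epsilon\|X\|/\ell)\operatorname{tr}f(X)]$, and then apply (3).

For a unit vector $z$, let $\Lambda(z)=\int\langle a,z\rangle^4d\pi$. If $\Xi$ is defined like $X$ with intensity $\tau\mu$, then $z^\top\Xi z$ has variance $\tau\ell\Lambda(z)$ and jumps at most $\kappa\epsilon$. It is therefore asymptotically normal, uniformly whenever this variance is bounded below.

A *step* is a fixed smooth nondecreasing function that equals $0$ near $-\infty$ and $1$ near $+\infty$. Every step satisfies $f'^2\le Cf$. We fix a step $\zeta$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$.

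## B Proof of Theorem 1

Call a sequence $t=t_n\le C_0\ell$ *admissible* if $m(t)=O(1)$. The theorem reduces to three lemmas.

**Lemma B.1.** *(i) $m(\ell/6)\to\infty$.*

*(ii) If $x\ge\ell/20$ and $u>0$, then $m(x+u)\le C(m(x)+n^{-5})/u$.*

*(iii) If $\ell/6\le t\le C_0\ell$ and $u\ge0$, then $m(t-u)\le Ce^{Cu}(m(t)+n^{-1})$.*

**Lemma B.2.** *If $t$ is admissible and $\delta_n\to0$, then $m(t-\delta_n)-m(t+\delta_n)\to0$.*

**Lemma B.3.** *If $t$ is admissible and $m(t)\to m_0$, then $S_t$ converges in law to Poisson$(m_0)$.*

For $m_0\in(0,\infty)$, the sequence $t=\inf\{x:m(x)\le m_0\}$ is admissible, and $m(t)\to m_0$ by Lemma B.2. Lemmas B.1 and B.3 now give (b) for the Poissonized model. Tightness follows because $m(t+u)\le C/u$ and $m(t-u)\ge cu$ for fixed $u$.

For (a), take any sequence of thresholds and pass to a subsequence along which $m(t)$ has a limit in $[0,\infty]$. A zero limit is handled by Markov's inequality, and a finite positive limit by Lemma B.3. For an infinite limit, compare with thresholds having arbitrarily large $m_0$. Part (c) follows from (a), (3) and Lemma B.2.

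Finally, couple the Poissonized and fixed-size samples through one i.i.d. sequence. With probability tending to one, they differ in at most $\ell\sqrt N$ terms. Given the sample sizes, the sum of the corresponding matrices $A_e$ then has mean of norm at most $\ell^{3/2}/\sqrt n$. By Lemma D.3, its norm exceeds a fixed $\delta>0$ with probability at most
$$n\big(e\ell^{3/2}/(\delta\sqrt n)\big)^{\delta/(\kappa\epsilon)}\to0.$$
Weyl's inequality and Lemma B.2 transfer all the conclusions. ∎

### B.1 Localization and growth

We first show that a vector of low polynomial degree has almost no mass near the spectral edge.

**Lemma B.4.** *Let $Z=\int M\,d(\Pi-\mu)$, where the symmetric matrices $M_e$, of any common size, satisfy $\|M_e\|\le R$ and $\int M^2d\mu\preceq VI$. Let $M_0$ be deterministic and symmetric, and let $v$ be a vector-valued polynomial of degree at most $d$ in $(\Pi_e)$. If $u\ge6\sqrt{Vd}+4Rd+2\|M_0\|$, then*
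$$\mathbf E\big|1\{|Z+M_0|>u\}v\big|^2\le4^{-d}\,\mathbf E|v|^2.$$

*Proof.* Put $\mathsf a_e=\sqrt{\mu_e}D_e$, with $D_e$ as in Lemma D.1. Multiplication by $\Pi_e-\mu_e$ is the operator $\sqrt{\mu_e}(\mathsf a_e+\mathsf a_e^*)+\mathsf a_e^*\mathsf a_e$. Also, $\sum_e\|\mathsf a_ev\|_{L^2}^2\le d\|v\|_{L^2}^2$. Pairing $Zv$ with a polynomial of degree $d+1$ and applying Cauchy–Schwarz to the three terms gives
$$\|Zv\|_{L^2}\le\big(2\sqrt{V(d+1)}+Rd\big)\|v\|_{L^2}.$$
Iterating $d$ times yields $\|(Z+M_0)^dv\|_{L^2}\le(u/2)^d\|v\|_{L^2}$, which implies the claim. ∎

**Lemma B.5.** *There are constants $c_1,c_2>0$, depending only on $\kappa$, with the following property. Let $f$ be real with $\|f^{(j)}\|_\infty\le c_2^j$ for all $j\ge0$. For a unit vector $a$, put $v=f(X)a$ and $z=v/|v|$. Then for each fixed $\eta>0$,*
$$\mathbf P\big(|v|\ge\eta,\ z^\top Xz\ge\ell/20,\ \Lambda(z)\le c_1\big)\le n^{-5}.$$

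*Proof.* Let $c_1=1/K$, where the integer $K$ is chosen below. On the $K$-fold tensor power, let $\Gamma(M)$ be the sum of the copies of $M$ acting on each factor. Put $W=\int\Gamma(aa^\top)^2d\pi$. If $\Lambda(z)\le1/K$, then
$$\langle z^{\otimes K},Wz^{\otimes K}\rangle\le\kappa K+K^2\Lambda(z)\le2\kappa K.$$
Define the deterministic projection $P=1\{W\le C_1K\}$, and let $Z=P\Gamma(X)P$. Then $|(I-P)z^{\otimes K}|^2\le2\kappa/C_1$.

Work on the event in the lemma, intersected with $\{\|X\|\le C_0\ell\}$. There $\|\Gamma(X)\|\le KC_0\ell$. Thus a large constant $C_1$, *independent of $K$*, ensures $\langle z^{\otimes K},Zz^{\otimes K}\rangle\ge K\ell/30$. Consequently,
$$\big|1\{Z>K\ell/60\}z^{\otimes K}\big|^2\ge1/(60C_0).\tag{5}$$

Lemma B.4 applies to $Z$ with $V=C_1K\ell$ and $R=K\kappa\epsilon$. Its hypothesis holds for $u=K\ell/60$ and $d=Kd_0$, where $d_0=\lfloor c_3\ell\rfloor$ and $c_3>0$ is independent of $K$. Fix $K\ge6/c_3$.

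Define $\tilde v$ by replacing $f$ with its Taylor polynomial of degree $d_0-1$ at zero. Then $|\tilde v-v|\le(ec_2\|X\|/d_0)^{d_0}$. By (3), a sufficiently small $c_2$ makes this difference tend to zero in $L^{2K}$, and also uniformly on $\{\|X\|\le C_0\ell\}$.

Hence $\mathbf E|\tilde v^{\otimes K}|^2\le C$, while (5) gives $|1\{Z>u\}\tilde v^{\otimes K}|^2\ge c\eta^{2K}$ on our event. By Lemma B.4 and Markov's inequality, the required probability is at most $C\eta^{-2K}4^{-Kd_0}+n^{-20}\le n^{-5}$. ∎

*Proof of Lemma B.1.* Put $M(x)=\mathbf E\operatorname{tr}(X-x)_+$ and $h(X)=a^\top(X-x)_+a$. Mecke's formula gives
$$xM(x)\le\mathbf E\operatorname{tr}[X(X-x)_+]=\ell\int\!\!\int_0^1\mathbf E\,\partial h(X+sA)\,ds\,d\pi.\tag{6}$$
By Lemma D.2(a), for every $U>0$,
$$\partial h\le2\nu(x,\infty),\qquad\partial h\le2h/U+2\nu(x,\infty)\,\nu(x-U,\infty).\tag{7}$$
The first bound and (4) show that
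$$M(x)\le C(m_+(x)+n^{-5})\qquad(x\ge\ell/20).\tag{8}$$
Since $m_+(x+u)\le M(x)/u$, this proves (ii).

For (i), let $z_i=L^{1/2}1_{\{i\}}/\sqrt{L_{ii}}$ for each vertex $i$. These unit vectors satisfy $\sum_iz_iz_i^\top\preceq2I$, so Jensen's inequality gives
$$2M(x)\ge\sum_i\mathbf E(z_i^\top Xz_i-x)_+.$$
For at least half the vertices, the incident edges have total probability at most $4/n$. Only these edges contribute to $z_i^\top Az_i$, so Cauchy–Schwarz gives
$$\Lambda(z_i)\ge\frac{(\ell/\epsilon)^2}{\ell\cdot4N/n}=\frac14.$$
For such a vertex, split $z_i^\top Xz_i$ into $\lfloor\ell/5\rfloor$ i.i.d. pieces. By the normal approximation, each exceeds $1$ with probability at least $e^{-2}$. Therefore $M(\ell/6)\ge cn^{3/5}$, and (8) proves (i).

For (iii), let $\theta\ge100$ be a constant chosen below. Let $x$ maximize $M(x)e^{\theta x}$ over $\{t,t-1,\dots\}\cap[t/2,t]$. We claim that
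$$M(x)e^{\theta(x-t)}\le C(M(t)+n^{-1}).\tag{9}$$
Together with (8) and $m_+(x')\le M(x'-1)$, this proves (iii) for $u\le t/2-2$. For larger $u$, the bound $m\le n$ suffices.

To prove (9), we may assume $M(x)\ge n^{-1}e^{\theta(t-x)}$. Since $M\le n^2$, we have $t-x\le3\ell/\theta\le t/4$. Thus $x-1$ is also a candidate, and
$$m_+(x)\le M(x-1)\le e^\theta M(x).$$
Call an edge *good* if $\nu(x-U-1,\infty)\ge\eta$. At any other edge, Lemma D.2(c) shows that the spectral measure of $X+sA$ gives $(x-U,\infty)$ mass at most $2\eta$. Hence (4), (6) and (7) give
$$M(x)/12\le C(U^{-1}+\eta e^\theta)M(x)+2\,\mathbf E\pi(\text{good})+Cn^{-5}.$$
Choosing $U$ large and $\eta$ small, we obtain $\mathbf E\pi(\text{good})\ge M(x)/50$.

Let $\Psi$ be the distribution function of the density $(1-\cos u)/(\pi u^2)$, and put $f(\lambda)=\Psi(c_2(\lambda-x+U+1))$. By Lemma D.4, $f$ satisfies the hypothesis of Lemma B.5. Note that $\Psi\ge1/2$ on $[0,\infty)$ and $\Psi(-u)\le1/u$ for $u>0$. At a good edge, the vectors $v=f(X)a$ and $z=v/|v|$ therefore satisfy
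$$|v|^2\ge\eta/4,\qquad z^\top Xz\ge x-U',\qquad U'=U+1+4/(c_2\eta).$$
They also satisfy $\Lambda(z)\ge c_1$, outside a set of expected $\pi$-measure at most $\kappa n^{-4}$.

Take an integer $u\in[U',\ell]$ and put $\tau=u/\ell$. Delete each point of $\Pi$ with probability $\tau$, and add fresh points with intensity $\tau\mu$. The resulting matrix $X'$ has the law of $X$. Its average over the deletions is $(1-\tau)X+\Xi$, where $\Xi$ is the compensated sum of the fresh points. Since $\int vv^\top d\pi\preceq\kappa I$, Jensen's inequality gives
$$\kappa M(x+u)\ge\int\mathbf E\Big[|v|^2\big((1-\tau)z^\top Xz+z^\top\Xi z-x-u\big)_+\Big]d\pi.$$
Given $X$, split $z^\top\Xi z$ into $u$ i.i.d. pieces of variance $\Lambda(z)$. If $\Lambda(z)\ge c_1$, each piece exceeds $C_0+3$ with probability at least $e^{-C_2}$. The constant $C_2$ *does not depend on $\theta$ or $\eta$*. At a good edge where all pieces exceed this level, the positive part above is at least $1$. Thus
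$$M(x+u)\ge c\eta\,e^{-C_2u}M(x).\tag{10}$$

Set $\theta=\max(100,C_2+1)$. Maximality of $x$ gives $M(t)\le e^{-\theta(t-x)}M(x)$, and comparison with (10) forces $t-x\le C$. Applying (10) with a constant $u\ge\max(U',t-x)$ gives $M(t)\ge M(x+u)\ge cM(x)$. This proves (9). ∎

Let $\mathcal T_\tau$ be the resampling semigroup of Lemma D.1.

**Lemma B.6.** *Let $f$ be a step vanishing on $(-\infty,0]$, and let $g$ be a fixed smooth Lipschitz function on $[0,\infty)$. For $x\ge\ell/20$, put $\Phi=g(\operatorname{tr}f(|X|-x))$. Then for all $T\ge0$,*
$$\operatorname{var}(\mathcal T_{T/\ell}\Phi)\le C(e^{-cT}+n^{-c})(m(x)+1).$$

*Proof.* We have $D_e\Phi=b\int_0^1a^\top H_sa\,ds$, where $H_s=\nabla\Phi(X+sA)$ has bounded norm and is supported on the range of $1\{|X+sA|>x\}$. By (4),
$$\int\mathbf E(D_e\Phi)^2d\mu\le C\ell(m(x)+1).$$
Take $d=\lfloor c\ell\rfloor$ with $c$ small. For a scalar polynomial $q$ of degree at most $d$, Lemma B.4 applied to $qa$ gives
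$$|\mathbf E[q\,a^\top H_sa]|\le C2^{-d}\|q\|_{L^2}\big\|1\{|X+sA|>x\}a\big\|_{L^2}.$$
So projecting $D_e\Phi$ onto degrees at most $d$ improves the first bound by a factor $4^{-d}$. For the chaos components $\Phi_j$, this means
$$\sum_jj\|\Phi_j\|_{L^2}^2\le C\ell(m(x)+1),\qquad\sum_{j\le d}j\|\Phi_j\|_{L^2}^2\le C4^{-d}\ell(m(x)+1).$$
Insert these bounds into $\operatorname{var}(\mathcal T_\tau\Phi)=\sum_{j\ge1}e^{-2j\tau}\|\Phi_j\|_{L^2}^2$. ∎

Taking $T=0$ and using Lemma B.1(iii), we find that for admissible $t$ and every $U\ge0$,
$$\limsup_n\mathbf ES_{t-U}^2\le Ce^{CU}.\tag{11}$$

### B.2 Rank-one shifts

Fix an admissible $t$, and put $P_U=1\{|X|>t-U\}$. Call $a$ *$U$-visible* if $\nu(t-U,\infty)\ge1/U$. By (2),
$$\pi(U\text{-visible})\le\kappa US_{t-U}.\tag{12}$$
By Lemma D.2(c), if $U\ge1$ and $a$ is $U$-visible for a matrix within distance $r$ of $X$, then $a$ is $4U(1+r)$-visible for $X$.

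A sequence of smooth functions $F(a,X)$ is *regular* if $F$, its gradient and its Hessian are uniformly bounded with respect to the Frobenius norm, and
$$\|(I-P_U)\nabla F\|_F\le C/U\qquad\text{for all }U\ge1.$$
It is *local* if, in addition, it vanishes unless $a$ is $U$-visible for some fixed $U$. Products and smooth functions of regular functions are regular. By Lemma D.2(c), both classes are preserved when $X$ is replaced by $X_r$ for fixed $r$.

We use two examples.

- If $f$ is a step or a difference of steps, then $h_f=a^\top f(X-t)a$ is regular. In an eigenbasis, its gradient has entries $f[\lambda_i-t,\lambda_j-t]a_ia_j$, and the divided difference is $O(1/U)$ when $\lambda_i\le t-U$.
- If $f$ is a step, $s\ge0$ and $Z=\operatorname{tr}f(|X|-t)$, then $\Phi=e^{-sZ}$ is regular, because $\|\nabla Z\|_F^2\le CZ$.

The Hessian bounds follow from Lemma D.2(d).

The next construction shows that local functions respond to the shift $X\to X_r$ as if the law of $X$ had an exponential density along that line. Define the operator
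$$\mathcal SY=\int aa^\top(a^\top Ya)\,d\pi.$$
By (2), $0\preceq\mathcal S\preceq\kappa$ in the Frobenius inner product, and $\|\mathcal SY\|_1\le\int|a^\top Ya|\,d\pi\le\kappa\|Y\|_1$. Choose integers $K=K_n\to\infty$ so slowly that $2^K(\epsilon+1/\ell)\to0$. Put
$$\mathcal R=(1-\mathcal S/\kappa)^K,\qquad\mathcal Y=\kappa^{-1}\sum_{j=0}^{K-1}(1-\mathcal S/\kappa)^j,$$
$$Y_a=\mathcal Y(aa^\top),\qquad y=\langle Y_a,X\rangle/\ell.$$
Then $\mathcal S\mathcal Y=1-\mathcal R$ and $\|\mathcal R\mathcal S\mathcal R\|\le\kappa/K$. Also, $\mathcal Y$ has norm at most $2^K$ with respect to the trace norm. Below, $y$ is always evaluated at $X$.

**Lemma B.7.** *Let $F$ be local, and let $\chi$ be a fixed smooth function with $\chi,\chi',\chi''$ bounded. Then*
$$\int\mathbf E[\chi(y)(yF-\partial F)]\,d\pi\to0.\tag{13}$$
*If $\chi$ has compact support and $r$ is fixed, then*
$$\int\mathbf E[\chi(y)F(X)]\,d\pi=\int\mathbf E[\chi(y)e^{-ry}F(X_r)]\,d\pi+o(1).\tag{14}$$

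*Proof.* Put $H=\chi(y)F$. Mecke's formula gives
$$\mathbf E[yH]=\ell^{-1}\int\langle Y_a,A'\rangle\,\mathbf E[H(X+A')-H(X)]\,d\mu,$$
where $A'$ is the integration variable. All terms vanish unless $a$ is $U_0$-visible for a fixed $U_0$. By (12), this set has bounded expected $\pi$-measure.

Expand the difference to first order. The remainder contributes at most $C\epsilon\|Y_a\|_1=o(1)$ per visible edge, and differentiating $\chi(y)$ contributes $O(2^K/\ell)=o(1)$. The remaining term is
$$\chi(y)\langle\nabla F,\mathcal SY_a\rangle=\chi(y)\big(\partial F-\langle\nabla F,\mathcal R(aa^\top)\rangle\big).$$
For every symmetric $Y$, we have $\int\langle Y,\mathcal R(aa^\top)\rangle^2d\pi\le\kappa\|Y\|_F^2/K$. Summing over an orthonormal basis of the symmetric matrices supported on the range of $P_U$ gives
$$\int\|P_U\mathcal R(aa^\top)P_U\|_F^2\,d\pi\le\kappa S_{t-U}^2/K.$$
Since $\|\mathcal R(aa^\top)\|_F\le1$, regularity and Cauchy–Schwarz yield
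$$\int\mathbf E|\langle\nabla F,\mathcal R(aa^\top)\rangle|\,d\pi\le C/U+C\big(\mathbf ES_{t-U}^2/K\big)^{1/2}.$$
Let $n\to\infty$ and then $U\to\infty$, using (11). This proves (13).

For (14), differentiate the integral on its right side with respect to $r$. By (13), the derivative tends to zero, and it is bounded on compact sets of $r$. ∎

**Lemma B.8.** *For every fixed $U\ge1$,*
$$\lim_{\delta\to0}\limsup_n\int\mathbf E\big[(1+|y|)\,1\{y\notin[\delta,1/\delta],\ a\text{ is }U\text{-visible}\}\big]d\pi=0.$$

*Proof.* Let $f$ be a step equal to $1$ on $[-U,\infty)$. Apply (13) with $F=\zeta(2Uh_f)$ and $\chi(y)=\operatorname{sign}(y)\zeta(|y|/J)$. For some $U'$ independent of $J$, this gives
$$\int\mathbf E\big[|y|\,1\{|y|>2J,\ U\text{-visible}\}\big]d\pi\le C\int\mathbf P(|y|>J,\ U'\text{-visible})\,d\pi+o(1).$$
The case $J=1$ bounds the first moment of $|y|$ on every visible set. Markov's inequality then bounds the right side by $C/J+o(1)$.

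It remains to treat $y\in[-J,\delta]$. Fix $u\ge1$, and put $r=2U(U+u+1)$. Suppose that $a$ is $U$-visible. Along the path $X_s$, $0\le s\le r$, the spectral mass above $t-U$ remains at least $1/U$. By Lemma D.2(b), the mass in $(t-U,t+u+1]$ is at most $1/(2U)$ at some point of the path. By monotonicity, the mass of $X_r$ above $t+u+1$ is at least $1/(2U)$.

Now let $f$ be a step rising from $0$ at $u$ to $1$ at $u+1$, and put $F=\zeta(4Uh_f)$. We have shown that $F(X_r)=1$ at every $U$-visible edge. On the other hand, $\int\mathbf EF\,d\pi\le4\kappa Um(t+u)\le C/u$.

Apply (14) with a cutoff $0\le\chi\le1$ that equals $1$ on $[-J,\delta]$ and vanishes above $2\delta$. It gives
$$\int\mathbf P(-J\le y\le\delta,\ U\text{-visible})\,d\pi\le Ce^{2r\delta}/u+o(1).$$
Let $\delta\to0$, then $u\to\infty$, and finally $J\to\infty$. ∎

The next lemma assigns the extreme eigenvalues to visible edges.

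**Lemma B.9.** *Let $0\le f\le1$ be a step or a difference of steps. Let $f_0$ be a step equal to $1$ on the support of $f$, and put $h_0=h_{f_0}$. For $\Phi=e^{-sZ}$ as above,*
$$\lim_{\eta\to0}\limsup_n\Big|\frac t\ell\,\mathbf E[\Phi\operatorname{tr}f(X-t)]-\int\mathbf E[y\,h_f\,\zeta(h_0/\eta)\,\Phi]\,d\pi\Big|=0.$$

*Proof.* By (8) and Lemma B.1(iii), $\mathbf E\operatorname{tr}[|X-t|f(X-t)]=O(1)$. Thus Mecke's formula gives
$$\frac t\ell\,\mathbf E[\Phi\operatorname{tr}f(X-t)]=\int\!\!\int_0^1\mathbf E\,\partial(h_f\Phi)(X+uA)\,du\,d\pi+o(1).$$
Split $h_f\Phi=F+\tilde F$, where $F=h_f\zeta(h_0/\eta)\Phi$ is local. In the term involving $F$, replacing $X+uA$ by $X$ costs $O(\epsilon)$. Then (13) turns this term into the integral in the statement.

Wherever $\partial\tilde F\ne0$, we have $h_f\le h_0\le2\eta$, and hence
$$|\partial\tilde F|\le|\partial h_f|+C|\partial h_0|+2\eta|\partial\Phi|.$$
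For $\lambda\ge\lambda'$, the divided differences of $f$ and $f_0$ are at most $C\sqrt{f_0(\lambda)}$ in absolute value. They are at most $Cf_0(\lambda)/U$ when $\lambda'\le-U$ and $U$ is large. Also, $|\partial\Phi|\le Ca^\top P_Ua$. Therefore
$$|\partial\tilde F|\le C\sqrt\eta\,a^\top P_Ua+Ch_0/U.$$
By (4), this contributes at most $C\sqrt\eta\,e^{CU}+C/U$. Let $\eta\to0$ and then $U\to\infty$. ∎

### B.3 Continuity and the Poisson limit

*Proof of Lemma B.2.* Fix a step $f_1$ equal to $1$ on $[-1,\infty)$, and a corresponding $f_0$ as in Lemma B.9. Let $0\le f\le1$ be a smooth bump that equals $1$ near zero and is supported in $[-1,1]$. Write
$$J_\eta(f)=\int\mathbf E[y\,h_f\,\zeta(h_0/\eta)]\,d\pi.$$
By Lemma B.8, $J_{\eta'}(f_1-f)\ge J_\eta(f_1-f)-o(1)$ whenever $\eta'<\eta$. Letting $\eta'\to0$ in Lemma B.9 and rearranging, we get
$$\frac t\ell\mathbf E\operatorname{tr}f(X-t)\le\Big[\frac t\ell\mathbf E\operatorname{tr}f_1(X-t)-J_\eta(f_1)\Big]+J_\eta(f)+o(1).$$
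Choose $\eta$ so that the bracket is small. By Lemma B.8, inserting a suitable compactly supported cutoff $\chi(y)$ changes $J_\eta(f)$ by a small amount. Both choices are independent of $f$.

Apply (14) to the resulting integral and average over $r\in[0,1]$. Lemma D.2(b) gives $\int_0^1h_f(X_r)\,dr\le\int f$. Together with (12), this bounds the integral by $C_{\eta,\chi}\int f+o(1)$. Shrinking the support of $f$ proves the claim at the upper edge. The same argument applies to $-X$. ∎

*Proof of Lemma B.3.* Let $f$ be a step vanishing on $(-\infty,0]$. Put $Z=\operatorname{tr}f(|X|-t)$ and $\Phi=e^{-sZ}$, and let $F=h_f\zeta(h_0/\eta)$. Let $0\le\chi\le1$ be a cutoff supported in $[\delta,1/\delta]$ and equal to $1$ on $[2\delta,1/(2\delta)]$.

For $r>0$, put $\iota=Z(X_r)-Z(X)$. Lemma D.2(b) shows that $\iota\in[-1,1]$. Define
$$R_s=\frac\ell t\int y\,\chi(y)\,e^{-ry}F(X_r)\,e^{-s\iota}\,d\pi.$$
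Lemmas B.9 and B.8, followed by (14), give
$$\mathbf E[\Phi\operatorname{tr}f(X-t)]=\mathbf E[R_s\Phi]+\text{error}.\tag{15}$$
The limit superior of the absolute error can be made arbitrarily small by choosing $\eta$ and then $\delta$, independently of $r$.

We claim that
$$\lim_{r\to\infty}\limsup_n|\operatorname{cov}(R_s,\Phi)|=0.\tag{16}$$

*Gradient of $R_s$.* For a unit vector $z$, Duhamel's formula reads
$$a^\top e^{iuX_r}z=a^\top e^{iuX}z+ir\int_0^u(a^\top e^{i(u-u')X_r}a)(a^\top e^{iu'X}z)\,du'.$$
By (2), the left side has $L^2(\pi)$ norm at most $\sqrt\kappa(1+r|u|)$. Lemma D.2(d) and Cauchy–Schwarz therefore give
$$\int|z^\top\nabla h_f(X_r)z|\,d\pi\le C(1+r)^2,$$
and the same holds for $h_0$. Since $\iota=\int_0^r\partial Z(X_{r'})\,dr'$, the same argument gives the bound $C(1+r)^3$ for $\iota$. Finally,
$$\int|z^\top\nabla y\,z|\,d\pi=\ell^{-1}\int|a^\top\mathcal Y(zz^\top)a|\,d\pi\le\kappa2^K/\ell\to0.$$
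Because $y\ge\delta$ on the support of $\chi$, these estimates imply
$$\sup_X\|\nabla R_s\|\le Ce^{-\delta r}(1+r)^3+o(1).$$

*The covariance.* Put $\tau=r^2/\ell$. By Lemma D.1 and (4),
$$|\mathbf E[R_s(\Phi-\mathcal T_\tau\Phi)]|\le\tau\sup_X\|\nabla R_s\|\int|b|\,\mathbf E|D_e\Phi|\,d\mu\le Ce^{-\delta r}(1+r)^5+o(1).$$
The integrand of $R_s$ is bounded and vanishes unless $a$ is $C(1+r)$-visible. So (11) and (12) give $\|R_s\|_{L^2}\le Ce^{Cr}$. By Lemma B.6,
$$|\operatorname{cov}(R_s,\mathcal T_\tau\Phi)|\le Ce^{Cr-cr^2}+o(1).$$
This proves (16).

*Identification of the limit.* As a function of $s$, $\mathbf ER_s$ is the Laplace transform of a positive measure on $[-1,1]$. Add (15) to its counterpart for $-X$, and use (16). Then let $f$ approach $1_{(0,\infty)}$, which makes $\limsup_n\mathbf E|Z-S_t|$ tend to zero by Lemma B.2.

Let $S$ be any subsequential limit in law of $S_t$. By (11) and a diagonal argument, there is a finite positive measure $\vartheta$ on $[-1,1]$ such that
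$$\mathbf E[Se^{-sS}]=\mathbf E[e^{-sS}]\int e^{-su}\,d\vartheta(u)\qquad\text{for all rational }s\ge0.$$
Thus the measure $j\,\mathbf P(S=j)$ is the convolution of $\vartheta$ with the law of $S$. It follows that $\vartheta$ is supported on $\{-1,0,1\}$.

Let $j_0$ be the smallest point in the support of $S$. Evaluating the convolution at $j_0-1$ and $j_0$ gives $\vartheta\{-1\}=0$ and $\vartheta\{0\}=j_0$. Hence
$$(j-j_0)\mathbf P(S=j)=\vartheta\{1\}\,\mathbf P(S=j-1),$$
so $S-j_0$ is Poisson.

Suppose that $j_0\ge1$, so that $\mathbf P(S_t=0)\to0$ along the subsequence. By Lemma B.2, we can choose an admissible $t'\ge t$ with $\mathbf P(S_{t'}=0)\to e^{-m_0}/2$. The preceding argument applies to $t'$. Any limit of $S_{t'}$ has positive mass at zero, so it is Poisson, with mean at most $m_0$. Its mass at zero is then at least $e^{-m_0}$, a contradiction. Therefore $j_0=0$, and (11) identifies the mean of $S$ as $m_0$. ∎

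## C Proof of Theorem 2

The parameters satisfy $k\asymp\omega^{43}\ell$, $\bar s=\omega^{87}$ and $\epsilon\le\omega^{-70}$. The caps on the $N_j$ are active with probability at most $(k+1)e^{-cN}$. We may therefore analyze uncapped subsamples from an infinite i.i.d. sequence.

It suffices to show that for every admissible $t_0$,
$$\max_{t\in\mathcal G,\ t\ge t_0}|\hat m(t)-m(t)|\to0\quad\text{in probability}.\tag{17}$$
Indeed, for small $\eta>0$, Lemma B.2 provides grid points $t_\pm$ with $m(t_\pm)\to-\log(1-\alpha)\mp\eta$. By (17), we have $\sigma t_-\le\hat q_{1-\alpha}\le\sigma t_+$ with probability tending to one. Theorem 1(a) gives both conclusions as $\eta\to0$.

The $\beta_j$ are the Lagrange weights for evaluation at zero. Their signs alternate, as do the values of the Chebyshev polynomial $T_k$ at its extreme points. Hence
$$\sum_j|\beta_j|=T_k\Big(\frac{\bar s+2}{\bar s-2}\Big)\le e^{Ck/\sqrt{\bar s}}=n^{o(1)}.$$
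There are only $n^{o(1)}$ pairs $(j,t)$. So (17) follows from Chebyshev's inequality and the three lemmas below, which hold uniformly for $t_0\le t\le\omega\ell$.

**Lemma C.1.** *We have $\|\phi_t^{(j)}\|_\infty\le\xi^j$ for all $j\ge0$, with $\xi\le C\omega^{21}$. Also, $\mathbf E\operatorname{tr}\phi_t(X)-m(t)\to0$.*

*Proof.* The density $\rho$ has exponential type $\xi=2\omega\sum_{j\le\lceil\ell^2\rceil}1/j\le C\omega\log\ell$. The first claim follows from Lemma D.4.

The product defining $\rho$ is bounded below when $\omega|u|\le1$, so its normalizing factor is at most $C\omega$. Bounding the $j$th factor by $(j/(\omega|u|))^2$ for $j\le\omega|u|/e$ gives
$$\rho(u)\le\frac{C\omega}{1+\omega^2u^2}\exp\big(-\min(\omega|u|/2,\ell^2)\big).\tag{18}$$
The difference in the second claim is at most $\int\rho(u)[m(t-|u|)-m(t+|u|)]\,du$ in absolute value. The range $|u|\le\omega^{-1/2}$ contributes $o(1)$, by Lemma B.2 and (3). Elsewhere, the bracket is at most $\min(n,Ce^{C|u|})$ by Lemma B.1(iii), and (18) applies. ∎

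Fix a node $s=s_j$, and define
$$H=I-L^{+/2}L_jL^{+/2},\qquad Z=\sum_{i\le N_j}(W_i-s)A_{e_i},$$
where $e_i$ is the $i$th sampled edge. When $L_j$ is connected, the numbers $\gamma_i^*/\sigma$ are the eigenvalues of
$$X^*=(I-H)^{-1/2}Z(I-H)^{-1/2}.$$
Lemma D.3 applies to $H$ with $V=R=\kappa sn/N$. Given the subsample, it applies to $Z$ with $V=\kappa\ell(1+\|H\|)$ and $R=\kappa\epsilon$. Since $\bar skn/N\to0$, we obtain
$$(\mathbf E\|H\|^k)^{1/k}\to0,\qquad(\mathbf E\|Z\|^k)^{1/k}\le C(\sqrt{k\ell}+k\epsilon),\qquad\mathbf P(\|H\|>1/\omega)\le n^{-10}.\tag{19}$$

**Lemma C.2.** *There is a polynomial $\mathcal P_t$ of degree at most $k$ such that*
$$|\mathbf E\hat m_j(t)-\mathcal P_t(s_j)|\le n^{-1}\quad\text{for all }j,\qquad|\mathbf E\operatorname{tr}\phi_t(X)-\mathcal P_t(0)|\le n^{-1}.$$

*Proof.* Let $\varrho=1/\max(2\|H\|,2\xi\|Z\|/k)$. On the complex disc $|z|\le\varrho$, the function
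$$g(z)=\operatorname{tr}\phi_t\big((I-zH)^{-1}zZ\big)$$
is analytic, and Lemma C.1 gives $|g|\le ne^k$. Let $g_k(H,Z)$ be its Taylor polynomial of degree $k$, evaluated at $z=1$. This is a fixed polynomial of degree at most $k$ in the entries of $H$ and $Z$.

If $\varrho\ge2$, the summand used by the algorithm is $g(1)$. By Cauchy's estimates, it differs from $g_k$ by at most $ne^k\varrho^{-k}$. If $\varrho<2$, the summand lies in $[0,n]$, while $|g_k|\le2ne^k(2/\varrho)^k$. In both cases, the difference is at most
$$3n(4e)^k\max(\|H\|,\xi\|Z\|/k)^k.$$
Its expectation is at most $n^{-1}$, by (19) and $\xi(\sqrt{\ell/k}+\epsilon)\to0$. The same bound holds for the pair $(0,X)$.

The pair $(H,Z)$ is a centered compound Poisson vector. Its jumps are $(-\sigma sA,(W-s)A)$, with $W\sim\text{Poisson}(s)$, and they arrive with intensity $\mu/s$. A joint cumulant of order $r\ge2$ involving $i$ entries of $H$ is therefore a constant multiple of
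$$s^{i-1}\,\mathbf E(W-s)^{r-i}.$$
This is a polynomial in $s$ of degree less than $r$. At $s=0$, it equals $1$ if $i=0$ and $0$ otherwise. Thus the cumulants at $s=0$ are exactly those of $(0,X)$. By the moment–cumulant formula, $\mathcal P_t(s)=\mathbf Eg_k(H,Z)$ has the required properties. ∎

**Lemma C.3.** *For every $j$, $\operatorname{var}\hat m_j(t)\le n^{o(1)}(n^{-c}+B^{-1})$.*

*Proof.* Put $f_+(x)=(1+e^{-\theta(x-t_0)})^{-1}$ and $f(x)=f_+(x)+f_+(-x)$. By Lemma B.1(iii), a large constant $\theta$ ensures $\mathbf E\operatorname{tr}f(X)\le C$. By (18), we have $|\phi_t'|\le C\omega f$.

The function $f_+$ is monotone, and its first three derivatives are bounded in absolute value by $Cf_+$. Lemma D.2(a) therefore gives, for every symmetric $X$ and unit vector $a$,
$$a^\top f(X_r)a\le e^{C|r|}a^\top f(X)a,\qquad|\partial^3\operatorname{tr}f(X)|\le Ca^\top f(X)a.\tag{20}$$

*Exceedances in the resampled model.* Both $X$ and $Z$ are compensated sums of jumps $uA_e$. Their intensities are $\mu\otimes\lambda_0$ and $\mu\otimes\lambda_1$, where $\lambda_0=\delta_1$ and $\lambda_1$ is $1/s$ times the law of $W-s$. Both measures $\lambda_i$ have second moment $1$. Since $\epsilon\sqrt s\to0$, they also satisfy $\int|u|^3e^{C\epsilon|u|}d\lambda_i\le C\sqrt s$.

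Let $Z_\tau$ correspond to $(1-\tau)\lambda_0+\tau\lambda_1$. Then
$$\frac d{d\tau}\mathbf E\operatorname{tr}f(Z_\tau)=\iint\mathbf E\operatorname{tr}\big[f(Z_\tau+uA)-f(Z_\tau)-uAf'(Z_\tau)\big]\,d(\lambda_1-\lambda_0)\,d\mu.$$
The second-order Taylor terms cancel. By (20) and (2), the remainder is at most $C\epsilon\sqrt s\,\ell\,\mathbf E\operatorname{tr}f(Z_\tau)$. Grönwall's inequality gives $\mathbf E\operatorname{tr}f(Z)\le n^{o(1)}$.

On the event $\Omega=\{\|H\|\le1/\omega\}$, the min–max principle shows that the eigenvalues of $X^*$ and $Z$ agree up to factors $1+O(1/\omega)$. Since $t_0\le C_0\ell$, such factors change $f$ by a factor at most $n^{o(1)}$. Thus
$$\mathbf E[1_\Omega\operatorname{tr}f(X^*)]\le n^{o(1)}.\tag{21}$$

*Influence of one sampled edge.* Work on $\Omega$, and add an edge with multiplicity $W$ to the subsample. Write $(I-H)^{-1/2}A(I-H)^{-1/2}=\tilde b\tilde a\tilde a^\top$ with $|\tilde a|=1$. Then
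$$\tilde b\le2\kappa\epsilon,\qquad\int\tilde b^2\tilde a\tilde a^\top d\mu\preceq4\kappa\ell I.$$
The number of eigenvalues of $X^*$ above $x$ equals the number of positive eigenvalues of $Z-x(I-H)$. The added edge changes this matrix by $(W-s-x\sigma s)A$. Hence the count changes by at most one. For $|x|\le1/\sigma$, the new count lies between the counts of $X^*\pm\bar r\tilde a\tilde a^\top$, where $\bar r=\tilde b(W+2s)$.

Integrate against $|\phi_t'|$. The range $|x|>1/\sigma$ contributes at most $n^{-10}$, by (18). Lemma D.2(b) and (20) show that the change in $\operatorname{tr}\phi_t(X^*)$ is at most
$$C\omega\,\bar r\,e^{C\bar r}\,h^*+n^{-10},\qquad h^*=\tilde a^\top f(X^*)\tilde a\le2.$$
Let $\mathbf E^*$ denote expectation given the subsample. Conditionally, Lemma B.4 applies to $X^*$ and the constant vector $\tilde a$, with $V=2\kappa\ell$, $R=2\kappa\epsilon$, $u=t_0/2$ and $d=\lfloor c\ell\rfloor$. Since $f\le2e^{-\theta t_0/2}$ on $[-t_0/2,t_0/2]$, it gives $\mathbf E^*h^*\le Cn^{-c}$. Also, $\mathbf E[(W+2s)^2e^{C\epsilon(W+2s)}]=n^{o(1)}$.

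*Conclusion.* Apply the Poincaré inequality to the subsample process, with each point marked by its $B$ multiplicities. The $B$ changes caused by a new point are conditionally i.i.d. On $\Omega$, the conditional second moment of their average is therefore at most
$$n^{o(1)}\,\tilde b^2\,(n^{-c}+B^{-1})\,\mathbf E^*h^*+n^{-19}.$$
Integrate with respect to $\mu/s$ and use (21). The complement of $\Omega$ contributes at most $Nn^2n^{-10}\le n^{-6}$. ∎

## D Background results

**Lemma D.1** (Last and Penrose, 2017). *Let $\Pi$ be a Poisson process with finite intensity $\mu$ on a countable set, and put $D_eF=F(\Pi+\delta_e)-F(\Pi)$.*

*(a) Mecke's formula gives $\mathbf E[\Pi_eF]=\mu_e\mathbf EF(\Pi+\delta_e)$, and hence $\mathbf E[(\Pi_e-\mu_e)F]=\mu_e\mathbf ED_eF$.*

*(b) If $F=\sum_jF_j$ is the orthogonal decomposition by polynomial degree, then $D_e$ lowers the order of each component by one, and $\int\mathbf E(D_eF_j)^2d\mu=j\,\mathbf EF_j^2$. In particular, the Poincaré inequality $\operatorname{var}F\le\int\mathbf E(D_eF)^2d\mu$ holds.*

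*(c) The operators $\mathcal T_\tau F=\sum_je^{-j\tau}F_j$ form a Markov semigroup preserving the law of $\Pi$, and*
$$\mathbf E[R(F-\mathcal T_\tau F)]=\int_0^\tau e^{-u}\int\mathbf E[D_eR\;\mathcal T_uD_eF]\,d\mu\,du.$$

**Lemma D.2** (Bhatia, 1997; Simon, 1998). *Let $X$ and $X'$ be symmetric, and let $a$ be a unit vector.*

*(a) For smooth $f$, we have $\partial\operatorname{tr}f(X)=a^\top f'(X)a$ and*
$$\partial^j(a^\top f(X)a)=j!\int f[\lambda_0,\dots,\lambda_j]\,d\nu^{\otimes(j+1)},$$
*where brackets denote divided differences. The case $j=1$ holds almost everywhere along $X_r$ for $f=(\cdot-x)_+$. If $f$ is monotone, then so is $r\mapsto a^\top f(X_r)a$, in the same direction.*

*(b) For $r<r'$ and bounded measurable $f$,*
$$\int_r^{r'}a^\top f(X_u)a\,du=\int f(x)\big[\operatorname{tr}1\{X_{r'}>x\}-\operatorname{tr}1\{X_r>x\}\big]dx,$$
*and the bracket takes values in $\{0,1\}$.*

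*(c) If an interval $J$ and a set $J'$ are at distance at least $u$, then $\|1_J(X)1_{J'}(X')\|\le\|X-X'\|/u$.*

*(d) If $f'(\lambda)=\int e^{iu\lambda}g(u)\,du$ with $g$ rapidly decreasing, then the derivative of $f(X)$ in the direction $Y$ is*
$$\int g(u)\int_0^1e^{i\theta uX}\,Y\,e^{i(1-\theta)uX}\,d\theta\,du.$$

**Lemma D.3** (Tropp, 2012). *Consider symmetric matrices of dimension at most $n$. If $\|M_e\|\le R$ and $\int M^2d\mu\preceq VI$, then*
$$\mathbf P\Big(\Big\|\int M\,d(\Pi-\mu)\Big\|>u\Big)\le2n\exp\Big(-\frac{u^2/2}{V+Ru/3}\Big).$$
*This is the Poisson limit of the matrix Bernstein inequality. It bounds the $L^q$ norm by $C(\sqrt{qV}+qR)$ for $q\ge\log n$.*

*If independent positive semidefinite matrices have norms at most $R$, and the mean of their sum has norm at most $u_0$, then the norm of the sum exceeds $u\ge u_0$ with probability at most $n(eu_0/u)^{u/R}$.*

**Lemma D.4** (Bernstein's inequality; Boas, 1954). *If an entire function $f$ has exponential type at most $\xi$ and $|f|\le1$ on $\mathbb R$, then $|f^{(j)}|\le\xi^j$ on $\mathbb R$ for all $j\ge0$.*
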